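\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pc}{\mathcal{P}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\hc}{\mathcal{H}}
\newcommand{\ic}{\mathcal{I}}
\newcommand{\lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\inp}[2]{\langle}{\rangle}{#1, #2}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}

\title{\Large Degree One is Nearly Optimal for Control of ARX Models\\ from Well-Conditioned Error-in-Variables Data}
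\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the conservatism of the lowest level of the Alternatives sum-of-squares hierarchy of Miller, Dai and Sznaier. That hierarchy designs controllers for all Autoregressive with Exogenous Input (ARX) models consistent with data whose inputs and outputs carry $L_\infty$-bounded noise. Let $N$ be the number of plant parameters, $T$ the number of samples, and $\Lambda\asymp\min\{N,\log(T+N)\}$. The data are assumed to be well conditioned: after the noise bounds are multiplied by $1+4(1+g)\sqrt\Lambda$, a condition number of the consistency set, called its spread, is at most $g$. The degree-one relaxation is then a convex set that contains every consistent plant, and all of its members are consistent at $1+2g$ times the noise. Its superstability bound is at most twice the exact optimum at the multiplied noise bounds. Degree-one certificates also stabilize all consistent plants, at a large enough controller order, whenever some proper rational controller does so at $1+2g$ times the noise. If the plant has no pole-zero cancellation on the unit circle, then $g\to0$ as the signal-to-noise ratio grows. For superstabilization without a tight prior on the plant, neither of the factors $\sqrt\Lambda$ and $g$ can be removed at any fixed degree, and ill-conditioned fourth-order data can force the degree to grow polynomially in $T$.
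\end{abstract}

\section{Introduction}
\label{sec:intro}

Robust data-driven control looks for one controller that works for every plant able to explain a noisy experiment. Under energy-bounded process noise, quadratic stabilization of these plants is decided by one small Semidefinite Program (SDP) \citep{waarde}. In the Error in Variables (EIV) setting, the measurements themselves are corrupted. The unknown plant then multiplies the unknown noise, and the set of consistent plants is in general nonconvex.

\citet{miller_arx} treated EIV control of ARX models under $L_\infty$ noise bounds. They imposed superstability, eliminated the noise by a Theorem of Alternatives, and obtained a hierarchy of Sum of Squares (SOS) programs that converges as its degree $d$ grows. State-feedback versions appear in \citep{miller_state,miller_quad}, and moment relaxations for EIV identification in \citep{cerone}. The size of these programs grows combinatorially with $d$, and the experiments of \citet{miller_arx} use $d=1$. The method that is actually run therefore has two unquantified sources of conservatism: stopping at degree one, and asking for superstability instead of stability. This paper bounds the first and removes the second, under a conditioning assumption on the data.

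Existing results do not give such bounds. The linear matrix inequalities of \citet{bisoffi} and \citet{li} are exact for quadratic stabilization under an energy bound on a matrix of noise samples. Converting $L_\infty$ bounds to that form discards the pointwise bounds and the Hankel structure of the matrix. General SOS rates, including the optimal rates of \citet{blomenhofer}, describe a fixed problem as $d\to\infty$. \citet{cifuentes} proves low-noise exactness of an SDP for structured total least squares, which finds one best-fitting model and does not describe the set of all consistent ones.

The closest work in technique is the Gaussian rounding of SDPs for quadratic maximization, interval matrix inequalities and matrix norms \citep{nesterov,nrt,cube,juditsky}. The factors $\sqrt{2/\pi}$ and $\sqrt{\log T}$ below arise as they do there. Those arguments rescale a random vector into a given convex set. An EIV consistency set is not convex, and a rounded plant must be accompanied by one noise sequence that satisfies all $T$ coupled equations exactly. The new step is to construct this sequence along a path of plants, and to use the construction to bound the relaxation in terms of itself.

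In the following list of contributions, $\pc_\rho$ is the consistency set when the noise bounds are multiplied by $\rho$, and $\Lambda\asymp\min\{N,\log(T+N)\}$. The first three items assume that $\pc_1\neq\emptyset$ and that $\pc_\rho$ has spread at most $g$ (Definition \ref{def:spread}) for some $\rho\geq1+4(1+g)\sqrt\Lambda$.
\begin{itemize}
\item The degree-one relaxation is a convex set between $\pc_1$ and $\pc_{1+2g}$. No prior bound on the plant is needed.
\item The degree-one superstability bound is at most $1+4(1+g)\sqrt\Lambda/(\rho-1)$ times the exact optimum over $\pc_\rho$, at every controller order.
\item Degree-one SDPs of large enough controller order stabilize $\pc_1$ whenever some proper rational controller stabilizes $\pc_{1+2g}$.
\item For superstabilization with no prior tighter than the box $[-5,5]^N$, degree $d$ can lose a factor of order $\sqrt{\Lambda/d}$ in the noise level when $g\leq2$. It can lose a factor of order $g/d^4$ for fourth-order plants, for which a degree of order $T^{1/8}$ can be necessary.
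\end{itemize}

Section \ref{sec:prelim} fixes notation and recalls the Alternatives program. Section \ref{sec:super} proves the degree-one guarantee. Section \ref{sec:stable} passes from superstability to stability. Section \ref{sec:complexity} contains the lower bounds. Section \ref{sec:ext} covers multivariable models, state feedback and process noise, and Section \ref{sec:conclusion} closes with open questions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

The integers from $r$ to $s$ are written $r..s$, and $\lambda$ is the lag operator. The commutative Banach algebra $\ell_1$ consists of the two-sided series $F=\sum_{j\in\Z}F_j\lambda^j$ with $\norm{F}_1=\sum_j\abs{F_j}<\infty$. It acts on bounded sequences by convolution. For a matrix over $\ell_1$, the norm $\norm{F}_1$ is the largest row sum of the norms of its entries. This norm is submultiplicative, and $\norm{Fw}_\infty\leq\norm{F}_1\norm{w}_\infty$. The same notation is used when the coefficients $F_j$ are vectors in a Euclidean space, with $\abs{\cdot}$ denoting length. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

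\subsection{ARX Models and Consistency Sets}

A plant has $N=n_a+n_b$ parameters $p=(a,b)$ and obeys $Ay=Bu$, where
\[
A=1+\textstyle\sum_{i=1}^{n_a}a_i\lambda^i,\qquad B=\sum_{i=1}^{n_b}b_i\lambda^i .
\]
The data are $\hat y=y+\Delta y$ at times $(1-n_a)..T$ and $\hat u=u+\Delta u$ at times $(1-n_b)..(T-1)$. The noise satisfies $\norm{\Delta y}_\infty\leq\epsilon_y$ and $\norm{\Delta u}_\infty\leq\epsilon_u$, with $\epsilon_y,\epsilon_u>0$. Normalize by setting
\[
\theta=[\epsilon_yA,\ -\epsilon_uB],\qquad \hat w=[\hat y/\epsilon_y;\ \hat u/\epsilon_u],\qquad \Delta=[\Delta y/\epsilon_y;\ \Delta u/\epsilon_u].
\]
A plant is identified with its row $\theta$, which is affine in $p$. Let $\ic$ be the set of recorded pairs $s=(\text{channel},\text{time})$. It has $M=2T+N-1$ elements, and recorded signals are extended by zero outside it. For $s=(j,t')$, let $\theta_{ts}$ be the coefficient of $\lambda^{t-t'}$ in entry $j$ of $\theta$. Then $(\theta w)_t=\sum_{s\in\ic}\theta_{ts}w_s$ for every signal $w$ and every $t\in1..T$.

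The consistency set at noise scale $\rho$ is
\begin{equation}
\pc_\rho=\{\theta \mid \exists\Delta:\ \norm{\Delta}_\infty\leq\rho,\ \ \theta(\hat w-\Delta)=0\text{ on }1..T\}.
\end{equation}
It is closed, because only $M$ entries of $\Delta$ matter. The set to be controlled is $\pc_1$.

\subsection{Superstability}

A compensator $Y/X$, with polynomials satisfying $X(0)=1$ and $Y(0)=0$, is identified with the column $K=[X/\epsilon_y;\,-Y/\epsilon_u]$. The closed-loop polynomial is
\[
\theta K=AX+BY=1+\textstyle\sum_{i=1}^{n_{cl}}a_i^{cl}\lambda^i .
\]
The loop is stable if $\theta K$ has no zero in the closed unit disc. It is superstable if $\norm{\theta K-1}_1<1$ \citep{polyak}. The exact worst-case performance of $K$ at noise scale $\rho$ is
\begin{equation}
\gamma(K;\rho)=\sup_{\theta\in\pc_\rho}\norm{\theta K-1}_1 .
\end{equation}

\subsection{Alternatives Program}

Let $\cc_d$ be the convex cone of polynomials $q(p)$ that satisfy, identically in $(p,\Delta)$,
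\begin{equation}
\label{eq:psatz}
q=\sigma_0+\sum_{s\in\ic}\left(\psi_s^+(1-\Delta_s)+\psi_s^-(1+\Delta_s)\right)+\sum_{t=1}^T\mu_t\,(\theta(\hat w-\Delta))_t .
\end{equation}
Here $\sigma_0(p)$ and $\psi_s^\pm(p)$ are SOS of degree at most $2d$, and the $\mu_t(p)$ have degree at most $2d-1$. Every $q\in\cc_d$ is nonnegative on $\pc_1$. Matching the coefficients of $\Delta$ turns \eqref{eq:psatz} into
\begin{subequations}
\begin{align}
q&=\sigma_0+\textstyle\sum_s(\psi_s^++\psi_s^-)+\sum_t\mu_t(\theta\hat w)_t, \label{eq:const}\\
0&=\psi_s^--\psi_s^+-\textstyle\sum_t\mu_t\theta_{ts}\qquad\forall s\in\ic. \label{eq:match}
\end{align}
\end{subequations}
This is the Alternatives certificate of \citet{miller_arx} with prior set $\Pi=\R^N$. A smaller prior enlarges the cone, so the upper bounds below hold for every prior.

\begin{prob}[\citealp{miller_arx}]
\label{prob:alt}
Minimize, over compensators $K$ of given orders, the bound
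\begin{equation}
\label{eq:program}
\gamma_d(K)=\inf\left\{\gamma\ \middle|\ \gamma-\textstyle\sum_im_i\in\cc_d,\quad m_i\pm a_i^{cl}\in\cc_d\quad\forall i\in1..n_{cl}\right\},
\end{equation}
in which the polynomials $m_i(p)$ are decision variables.
\end{prob}

Problem \ref{prob:alt} is an SDP, and $\gamma(K;1)\leq\gamma_d(K)\leq\gamma_1(K)$. At $d=1$, each certificate uses $2M+1$ Gram matrices of size $N+1$.

\section{Superstabilizing Control at Degree One}
\label{sec:super}

This section compares the degree-one program with the exact problem at a larger noise scale.

\subsection{Spread}

\begin{defn}
\label{def:spread}
A set of plants has \emph{spread at most} $g$ if there is a column $J\in\ell_1^{2\times1}$ such that, for all $\theta,\theta'$ in the set, $\theta J$ is invertible in $\ell_1$ and
\begin{equation}
\label{eq:spread}
\norm{(\theta J)^{-1}}_1\leq1,\qquad\norm{J(\theta-\theta')}_1\leq g .
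\end{equation}
\end{defn}

The right inverse $(\theta J)^{-1}J$ of $\theta$ converts an equation error into a noise sequence. The spread bounds the relative change in the noise that is needed to compensate for a change of plant. The column $J$ need not be causal. Every row $\delta$ satisfies
\begin{equation}
\label{eq:inject}
\delta=(\theta J)^{-1}\theta\,(J\delta),
\end{equation}
so a set of finite spread is bounded. Define
\[
\Lambda=\min\{N+1,\ 2e\ln(2M)\}.
\]
The guarantees rest on two assumptions:
\begin{itemize}
\item[A1] The set $\pc_1$ is nonempty.
\item[A2] For some $\rho>1$, the set $\pc_\rho$ has spread at most $g$, and $\eta:=4(1+g)\sqrt\Lambda/(\rho-1)\leq1$.
\end{itemize}
Assumption A1 holds whenever the model class and noise bounds are correct. The spread can be bounded through either a good controller or a high signal-to-noise ratio.

\begin{prop}
\label{prop:spread}
\textup{(i)} If $\gamma(K;\rho)\leq\gamma<1$, then $\pc_\rho$ has spread at most
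\[
(1-\gamma)^{-1}\sup_{\theta,\theta'\in\pc_\rho}\norm{K(\theta-\theta')}_1 .
\]
\textup{(ii)} Let $\theta^\circ\in\pc_1$ and $J^\circ\in\ell_1^{2\times1}$ satisfy $\theta^\circ J^\circ=1$, and put $\kappa=\norm{\theta^\circ}_1\norm{J^\circ}_1$. Suppose that
\[
\max_{t\in1..T}\abs{(\delta\hat w)_t}\geq\sigma\norm{\delta}_1
\]
for every difference $\delta$ of two plants. If $\sigma\geq90\kappa\sqrt\Lambda$, then A2 holds with $\rho=9\sqrt\Lambda$ and $g=90\kappa\sqrt\Lambda/\sigma$.
\end{prop}
\begin{proof}
For (i), take $J=K/(1-\gamma)$ and use the Neumann series.

For (ii), note that $\kappa\geq1$ and $\sigma\geq10\kappa\rho$. If $\theta=\theta^\circ+\delta\in\pc_\rho$, then
\[
\sigma\norm{\delta}_1\leq\rho\norm{\theta}_1+\norm{\theta^\circ}_1\leq\rho\norm{\delta}_1+2\rho\norm{\theta^\circ}_1 .
\]
Hence $\norm{\delta}_1\norm{J^\circ}_1\leq2.5\kappa\rho/\sigma=g/4\leq1/4$. The column $J=2J^\circ$ has $\theta J=2(1+\delta J^\circ)$ and satisfies \eqref{eq:spread}. Finally, $\rho-1\geq8\sqrt\Lambda\geq4(1+g)\sqrt\Lambda$.
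\end{proof}

\begin{rem}
\label{rem:snr}
Since $\hat w$ is normalized by the noise bounds, $\sigma$ is a signal-to-noise ratio. A column $J^\circ$ exists whenever $A^\circ$ and $B^\circ$ have no common zero on the unit circle: take $\theta^*(\theta^\circ\theta^*)^{-1}$ with $\theta^*(\lambda)=\theta^\circ(1/\lambda)^T$. The constant $\kappa$ stays bounded as a strictly unstable pole approaches a zero. Assumption A2 can therefore hold for plants that are arbitrarily hard to stabilize.
\end{rem}

\subsection{Matrix-Valued Noise}

Let $L$ be a linear functional on polynomials in $p$ of degree at most two that is nonnegative on $\cc_1$. The form $L(ff')$ is positive semidefinite on affine functions. Let $\hc$ be the Euclidean space obtained by factoring out its kernel, so that $\dim\hc\leq N+1$. Write $[f]$ for the class of $f$, and put $o=[1]$. The next lemma describes $L$ as a plant with vector coefficients that explains the data with matrix-valued noise.

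\begin{lem}
\label{lem:dual}
There are symmetric operators $Z_s$ on $\hc$, of norm at most one, such that
\begin{equation}
\label{eq:matrixnoise}
\textstyle\sum_{s\in\ic}(\hat w_sI-Z_s)[\theta_{ts}]=0\qquad\forall t\in1..T .
\end{equation}
\end{lem}
\begin{proof}
Minimize $L$ applied to the right side of \eqref{eq:const}, with $\sigma_0=0$, subject to \eqref{eq:match}. This conic program has value zero. It is strictly feasible at $\mu=0$ and $\psi_s^\pm=1+\abs{p}^2$. The constraints \eqref{eq:match} therefore have Lagrange multipliers $L_s$, which are functionals such that
\[
\textstyle\sum_s\left((L-L_s)(\psi_s^+)+(L+L_s)(\psi_s^-)\right)+\sum_t\left(L(\mu_t(\theta\hat w)_t)-\sum_sL_s(\mu_t\theta_{ts})\right)\geq0
\]
for all SOS quadratics $\psi_s^\pm$ and all affine $\mu_t$. The first sum gives $\abs{L_s(f^2)}\leq L(f^2)$ for affine $f$. Thus $L_s(ff')=\inp{[f]}{Z_s[f']}$ for a symmetric contraction $Z_s$. Each term of the second sum must vanish for every $\mu_t$, which is \eqref{eq:matrixnoise}.
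\end{proof}

Fix $\theta^\circ\in\pc_1$ with a noise sequence $\norm{\Delta^\circ}_\infty\leq1$, and set
\[
w^\circ=\hat w-\Delta^\circ,\qquad Z_s'=Z_s-\Delta_s^\circ I,\qquad V=[\theta-\theta^\circ].
\]
Here $V$ is a row of polynomials with coefficients in $\hc$, and each $Z_s'$ has norm at most two. A vector $x\in\hc$ defines a difference of plants $\delta_x$, a signal $z_x$ supported on $\ic$, and a finitely supported scalar sequence $r_x$:
\[
\delta_x=\inp{x}{V},\qquad(z_x)_s=\inp{x}{Z_s'o},\qquad(r_x)_t=\textstyle\sum_{s\in\ic}\inp{x}{Z_s'V_{ts}}\quad\forall t\in\Z .
\]
Substitute $[\theta]=\theta^\circ o+V$ into \eqref{eq:matrixnoise} and use $\theta^\circ w^\circ=0$ on $1..T$. The result is
\begin{equation}
\label{eq:key}
\delta_xw^\circ=\theta^\circ z_x+r_x\qquad\text{on }1..T .
\end{equation}

\subsection{Rounding}

Assume A1 and A2, and let $J$ satisfy \eqref{eq:spread} on $\pc_\rho$. Define a number and a seminorm by
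\[
R=\norm{JV}_1,\qquad G(x)=(1+g)\norm{z_x}_\infty+\norm{Jr_x}_\infty .
\]
The entry of $Jr_x$ in channel $j$ at time $t$ is $\inp{x}{f_{jt}}$, where $f_{jt}=\sum_{s\in\ic}Z_s'(J_jV)_{ts}$. Summing first over $s$, or first over $t$, gives
\begin{equation}
\label{eq:f}
\abs{f_{jt}}\leq2R,\qquad\textstyle\sum_{j,t}\abs{f_{jt}}\leq2M\cdot2R .
\end{equation}

\begin{lem}
\label{lem:path}
\textup{(i)} If $G(x)\leq\rho-1$, then $\theta^\circ\pm\delta_x\in\pc_\rho$.

\textup{(ii)} If $\abs{o}=1$ and $1+4R<\rho$, then $\theta^\circ+\delta_o\in\pc_{1+4R}$.
\end{lem}
\begin{proof}
Put $\theta_\tau=\theta^\circ+\tau\delta_x$ for $\tau\in[0,1]$. Wherever $\theta_\tau J$ is invertible, define
\begin{equation}
\label{eq:noise}
\Delta(\tau)=\Delta^\circ+\tau z_x+(\theta_\tau J)^{-1}J\left(\tau r_x-\tau^2\delta_xz_x\right).
\end{equation}
This noise explains the data for $\theta_\tau$. Indeed, by \eqref{eq:key}, on $1..T$,
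\[
\theta_\tau(\hat w-\Delta(\tau))=\tau\delta_xw^\circ-\tau(\theta^\circ+\tau\delta_x)z_x-\tau r_x+\tau^2\delta_xz_x=0 .
\]
The set $\Omega=\{\tau\in[0,1]\mid\theta_\tau\in\pc_\rho\}$ is closed and contains $0$. Invertibility is an open condition in $\ell_1$, so $\Delta(\tau)$ is defined and continuous near each point of $\Omega$. If $\norm{\Delta(\tau)}_\infty<\rho$ throughout $\Omega$, then $\Omega$ is also open in $[0,1]$ and hence equals $[0,1]$.

For (i), it suffices to treat $G(x)<\rho-1$ and the plus sign, because $\pc_\rho$ is closed and $G$ is a seminorm. For $\tau\in\Omega$, \eqref{eq:spread} gives $\norm{(\theta_\tau J)^{-1}}_1\leq1$ and $\norm{\tau J\delta_x}_1\leq g$. Thus $\norm{\Delta(\tau)}_\infty\leq1+\tau G(x)<\rho$.

For (ii), take $x=o$. The entries of $\Delta^\circ+\tau z_o$ are $(1-\tau)\Delta_s^\circ+\tau\inp{o}{Z_so}\in[-1,1]$. Also $\norm{Jr_o}_\infty\leq2R$, $\norm{J\delta_o}_1\leq R$ and $\norm{z_o}_\infty\leq2$. Hence $\norm{\Delta(\tau)}_\infty\leq1+4R<\rho$ on $\Omega$. It follows that $1\in\Omega$, and $\Delta(1)$ is the required noise.
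\end{proof}

So far, $R$ could be arbitrarily large. The next lemma bounds it by applying \eqref{eq:spread} to the rounded plants.

\begin{lem}
\label{lem:self}
The bound $R\leq g\abs{o}/2$ holds, and $\norm{VK}_1\leq\eta\abs{o}\,\gamma(K;\rho)$ for every compensator $K$.
\end{lem}
\begin{proof}
If $\theta^\circ\pm\delta\in\pc_\rho$, then $\norm{J\delta}_1\leq g/2$ and $\norm{\delta K}_1\leq\gamma(K;\rho)$. Lemma \ref{lem:path}(i) and homogeneity therefore give, for all $x$,
\begin{equation}
\label{eq:homog}
\norm{J\delta_x}_1\leq\frac{g\,G(x)}{2(\rho-1)},\qquad\norm{\delta_xK}_1\leq\frac{\gamma(K;\rho)\,G(x)}{\rho-1}.
\end{equation}

Let $x$ be a standard Gaussian vector in $\hc$. If a countable family satisfies $\abs{f_i}\leq\alpha$ and $\sum_i\abs{f_i}\leq2M\alpha$, then
\begin{equation}
\label{eq:gauss}
\E\sup_i\abs{\inp{x}{f_i}}\leq\alpha\sqrt\Lambda .
\end{equation}
To see this, note first that the left side is at most $\alpha\E\abs{x}\leq\alpha\sqrt{N+1}$. With $k=2\ln(2M)$, it is also at most
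\[
\left(\textstyle\sum_i\E\abs{\inp{x}{f_i}}^k\right)^{1/k}\leq\sqrt k\,\alpha(2M)^{1/k}=\alpha\sqrt{2e\ln(2M)} .
\]
Apply \eqref{eq:gauss} to the vectors $Z_s'o$ and, using \eqref{eq:f}, to the vectors $f_{jt}$. This gives
\begin{equation}
\label{eq:EG}
\E G(x)\leq2\sqrt\Lambda\left((1+g)\abs{o}+R\right).
\end{equation}

Every $f\in\hc$ has $\E\abs{\inp{x}{f}}=\sqrt{2/\pi}\,\abs{f}$. Sum this identity over the coefficients in the largest row of $JV$, and then use \eqref{eq:homog}, \eqref{eq:EG} and A2:
\[
\sqrt{2/\pi}\,R\leq\E\norm{J\delta_x}_1\leq\frac{g}{4(1+g)}\left((1+g)\abs{o}+R\right)\leq\frac{g\abs{o}+R}{4}.
\]
Since $\sqrt{2/\pi}>3/4$, it follows that $R\leq g\abs{o}/2$. Now \eqref{eq:EG} gives $\E G\leq3(1+g)\sqrt\Lambda\,\abs{o}$. The second claim follows from $\norm{VK}_1=\sqrt{\pi/2}\,\E\norm{\delta_xK}_1$, \eqref{eq:homog} and $3\sqrt{\pi/2}<4$.
\end{proof}

\subsection{Degree-One Guarantee}

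\begin{thm}
\label{thm:main}
Assume A1 and A2.
\begin{enumerate}
\item[\textup{(a)}] There is a compact convex set $\Sc$ with
\begin{equation}
\pc_1\subseteq\Sc\subseteq\pc_{1+2g}
\end{equation}
such that every affine function that is positive on $\Sc$ belongs to $\cc_1$.
\item[\textup{(b)}] Every compensator $K$, of any order, satisfies
\begin{equation}
\label{eq:main}
\gamma(K;1)\leq\gamma_1(K)\leq\gamma(K;1+2g)+\eta\,\gamma(K;\rho)\leq(1+\eta)\,\gamma(K;\rho).
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
\textit{Duality:} Suppose that $L\geq0$ on $\cc_1$ and $L(1)=0$. Then $o=0$, so $R=0$ by Lemma \ref{lem:self} and $V=0$ by \eqref{eq:inject}. Hence $\hc=\{0\}$ and $L=0$. The closed dual cone of $\cc_1$ therefore has the compact convex base
\[
\lc=\{L\mid L\geq0\text{ on }\cc_1,\ L(1)=1\}.
\]
A quadratic $q\notin\cc_1$ can be weakly separated from $\cc_1$ by a nonzero functional. Consequently,
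\begin{equation}
\label{eq:member}
L(q)>0\quad\forall L\in\lc\qquad\Longrightarrow\qquad q\in\cc_1 .
\end{equation}

\textit{Part (a):} Let $\Sc=\{L(\theta)\mid L\in\lc\}$, with $L$ applied to each coefficient. This set is compact and convex. It contains $\pc_1$, because evaluation at a point of $\pc_1$ belongs to $\lc$. For $L\in\lc$, we have $\abs{o}=1$ and $L(\theta)=\theta^\circ+\delta_o$. Lemma \ref{lem:self} gives $1+4R\leq1+2g<\rho$, so $L(\theta)\in\pc_{1+2g}$ by Lemma \ref{lem:path}(ii). An affine $q$ has $L(q)=q(L(\theta))$, and \eqref{eq:member} completes this part.

\textit{Part (b):} Only the middle inequality needs proof. Let $\mathcal M$ be the convex set of tuples of quadratics $m_i$ for which all $m_i\pm a_i^{cl}$ are SOS. For any $\tau_i>0$, it contains the tuple $m_i=((a_i^{cl})^2+\tau_i^2)/(2\tau_i)$. Optimizing the $\tau_i$ for a fixed $L\in\lc$ gives
\[
\inf_{m\in\mathcal M}\textstyle\sum_iL(m_i)\leq\sum_i\abs[\big]{[a_i^{cl}]} .
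\]
The component of $[a_i^{cl}]$ along $o$ is $L(a_i^{cl})$. Its component orthogonal to $o$ is that of the $i$th coefficient of $VK$. By part (a) and Lemma \ref{lem:self},
\[
\textstyle\sum_i\abs[\big]{[a_i^{cl}]}\leq\norm{L(\theta)K-1}_1+\norm{VK}_1\leq\gamma(K;1+2g)+\eta\,\gamma(K;\rho)=:\bar\gamma .
\]
Since $\lc$ is compact and convex, the minimax theorem yields $\inf_{m\in\mathcal M}\max_{L\in\lc}\sum_iL(m_i)\leq\bar\gamma$. For each $\gamma>\bar\gamma$, \eqref{eq:member} then supplies $m\in\mathcal M$ with $\gamma-\sum_im_i\in\cc_1$. This pair is feasible in \eqref{eq:program}.
\end{proof}

\begin{rem}
Minimizing \eqref{eq:main} over $K$ compares Problem \ref{prob:alt} with the exact design problem at the same controller orders. The quantities $g$, $\rho$ and $J$ occur only in the analysis. The SDP does not use them, and its certificates are valid whether or not A2 holds. Because $\Lambda\leq N+1$, the required $\rho$ is bounded independently of $T$ for given $g$.
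\end{rem}

\section{Stabilizing Control at Degree One}
\label{sec:stable}

This section drops the superstability restriction. For convex families of plants, robust stabilization can be expressed through positivity of a real part. That idea is due to \citet{anderson} and \citet{rantzer}, and the required form is reproved below. Theorem \ref{thm:main}(a) makes it applicable to EIV data, since it supplies a convex family that is certifiable and consists of nearly consistent plants. Compensators in this section may have $Y(0)\neq0$, so they include all proper rational controllers.

\begin{prob}
\label{prob:stable}
Fix integers $k$ and $n_\omega$, and put $n=k+\max\{n_a,n_b\}$. Find real polynomials $X,Y$ of degree at most $k$ and a number $r<1-\pi n/n_\omega$ such that
\begin{equation}
r\pm\left(\re\,(AX+BY)(e^{2\pi\ii j/n_\omega})-1\right)\in\cc_1\qquad\forall j\in1..n_\omega .
\end{equation}
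\end{prob}

Problem \ref{prob:stable} is an SDP whose Gram matrices all have size $N+1$.

\begin{thm}
\label{thm:stable}
Every solution of Problem \ref{prob:stable} gives a compensator $Y/X$ that stabilizes all of $\pc_1$. Conversely, assume A1 and A2, and suppose that some compensator stabilizes all of $\pc_{1+2g}$. Then Problem \ref{prob:stable} is feasible for every large enough $k$ and, given $k$, every large enough $n_\omega$.
\end{thm}
\begin{proof}
\textit{Soundness:} For $\theta\in\pc_1$, the trigonometric polynomial $\phi(\omega)=\re\,(AX+BY)(e^{\ii\omega})-1$ has degree at most $n$ and is bounded by $r$ on the grid. Bernstein's inequality $\norm{\phi'}_\infty\leq n\norm{\phi}_\infty$ gives $\norm{\phi}_\infty\leq r+(\pi n/n_\omega)\norm{\phi}_\infty$, so $\norm{\phi}_\infty<1$. Thus $AX+BY$ has positive real part on the unit circle, and hence on the closed disc. It has no zero there. In particular $X(0)>0$, so $(X,Y)$ may be divided by $X(0)$.

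\textit{Completeness:} Let $K$ stabilize $\pc_{1+2g}$, and take $\Sc$ from Theorem \ref{thm:main}(a). For $\theta\in\Sc$, the polynomial $\chi_\theta=\theta K$ has no zero in the closed disc, and $\chi_\theta(0)=1$. Its argument
\[
\alpha(\theta,z)=\im\int_0^z\chi_\theta'/\chi_\theta
\]
is jointly continuous. For fixed $\abs{z}=1$, the values $\chi_\theta(z)$ form a compact convex set that avoids zero, and so lie in an open half-plane through zero. Since $\Sc$ is connected, $\alpha(\Sc,z)$ is an interval of length less than $\pi$.

The endpoints of this interval are continuous in $z$. Its length is therefore uniformly less than $\pi$, and its midpoint is a continuous function that changes sign under conjugation of $z$. Approximate the midpoint uniformly by a sine polynomial, that is, by $\im f(z)$ for a real polynomial $f$. A close enough approximation has $\re(e^{-f}\chi_\theta)>0$ on the circle for all $\theta\in\Sc$. By compactness, the same holds when $e^{-f}$ is replaced by a Taylor polynomial $F$ of high degree.

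After multiplying $F$ by a small positive number, there is an $r<1$ with $\abs{\re(F\chi_\theta)-1}<r$ on the circle for all $\theta\in\Sc$. For the polynomials of the column $FK$, the functions in Problem \ref{prob:stable} are affine in $p$ and positive on $\Sc$. They belong to $\cc_1$ by Theorem \ref{thm:main}(a). It remains to take $k\geq\deg FK$ and $n_\omega>\pi n/(1-r)$.
\end{proof}

\begin{rem}
Under Proposition \ref{prop:spread}(ii), the loss in tolerable noise relative to all proper rational controllers is at most the factor $1+180\kappa\sqrt\Lambda/\sigma$. Theorem \ref{thm:stable} does not bound the order $k$.
\end{rem}

\section{Computational Complexity}
\label{sec:complexity}

This section examines how much can be gained by raising the degree. Under A1, Theorem \ref{thm:main} shows that if $\pc_\rho$ has spread at most $g$, then
\begin{equation}
\label{eq:implication}
\gamma(K;\rho)\leq\tfrac12\quad\text{and}\quad\rho\geq1+8(1+g)\sqrt\Lambda\qquad\Longrightarrow\qquad\gamma_1(K)\leq\tfrac34 .
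\end{equation}
The factors $\sqrt\Lambda$ and $g$ are each shown to be necessary, separately, at every fixed degree.

Throughout this section, $\sigma_0$ and $\psi_s^\pm$ in \eqref{eq:psatz} may be any polynomials of degree at most $2d$ that are nonnegative on $[-5,5]^N$. The lower bounds thus cover every prior $\Pi$ that contains this box. Note that a feasible point of \eqref{eq:program} has $m_i\in\cc_d$ for every $i$.

\subsection{Dependence on Order and Horizon}

The first construction uses an input that runs through many sign patterns, as in worst-case $\ell_1$ identification \citep{dahleh,poolla}. It relies on two published facts.
\begin{itemize}
\item There is a multiset $\mathcal F\subseteq\{\pm1\}^l$ of size at most $Cl^2$ whose coordinates are uniform and four-wise independent under uniform sampling \citep{alon}.
\item A polynomial $\psi$ of degree at most $D$ in independent uniform signs satisfies $(\E\psi^2)^{1/2}\leq e^D\,\E\abs{\psi}$ \citep[Theorem 9.22]{odonnell}.
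\end{itemize}

\begin{thm}
\label{thm:lower1}
Let $d,l\geq1$ and $k\geq2500d$ be integers. Put $n=kl-1$ and $\rho=\sqrt{k/d}/50$. There are data satisfying A1, with $n_a=n$, $n_b=1$ and $T\leq C2^kn^3$, such that $\pc_\rho$ has spread at most $2$ and some $K_0$ has $\gamma(K_0;\rho)\leq1/2$. For these data, $\gamma_d(K)\geq1$ for every compensator $K$.
\end{thm}
\begin{proof}
\textit{Data:} Let $\hat y$ be the concatenation of all words $(\pm h,\ldots,\pm h)$ with $k$ blocks, $h\in\mathcal F$, and arbitrary block signs. Each word has length $n+1$. Set $\hat u_{t-1}=\hat y_t$ and $\epsilon_y=\epsilon_u=\epsilon=4\sqrt{d/n}$. The plant $A=1$, $B=\lambda$ explains these data without noise. A general plant has residual
\[
(\theta\hat w)_t=(1-b)\hat y_t+\textstyle\sum_ia_i\hat y_{t-i}.
\]

\textit{Exact problem:} For $x\in\R^l$, four-wise independence gives $\E_h\inp{x}{h}^2=\abs{x}^2$ and $\E_h\inp{x}{h}^4\leq3\abs{x}^4$. H\"older's inequality yields
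\[
\E_h\abs{\inp{x}{h}}\geq\abs{x}/\sqrt3\geq\norm{x}_1/\sqrt{3l}.
\]
Let $\nu=\abs{1-b}+\norm{a}_1$. Choosing the best block signs and averaging over $h$ shows that some residual has magnitude at least $\nu/\sqrt{3l}$. On $\pc_\rho$, every residual has magnitude at most $\rho\epsilon(2+\nu)$. Since $\rho\epsilon\sqrt{3l}\leq4\sqrt6/50<1/5$, it follows that $\nu\leq1/2$ on $\pc_\rho$. The compensator $X=1$, $Y=0$ thus has $\gamma(K_0;\rho)\leq1/2$. Proposition \ref{prop:spread}(i) bounds the spread by $2$.

\textit{Relaxation:} Set $b=1$, $\Delta y=0$ and $\Delta u_{t-1}=-\sum_ia_i\hat y_{t-i}$. Then $\theta(\hat w-\Delta)=0$ on $1..T$ for every $a$. Let $\E_0$ be expectation for $a$ uniform on $\{\pm1/n\}^n$, and let $\E_i^\pm$ be the same expectation conditioned on $a_i=\pm1/n$.

Write $\E$ for any of these expectations. Each $\Delta_s$ is a constant of magnitude at most $1/(n\epsilon)$, plus a weighted sum of independent signs of variance at most $v=1/(n\epsilon^2)$. Let $\psi$ be nonnegative on the cube, of degree at most $2d$, with $\E\psi=1$. For $\tau>0$, the Jensen and Cauchy--Schwarz inequalities give
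\[
\exp\left(\pm\tau\E[\psi\Delta_s]\right)\leq\E\left[\psi e^{\pm\tau\Delta_s}\right]\leq\exp\left(2d+\tau/(n\epsilon)+\tau^2v\right).
\]
Optimizing $\tau$ shows that
\[
\abs{\E[\psi\Delta_s]}\leq1/(n\epsilon)+2\sqrt{2dv}\leq4\sqrt{d/n}/\epsilon=1 .
\]
Applying $\E$ to \eqref{eq:psatz} now proves that $\E q\geq0$ for all $q\in\cc_d$.

For $i\leq n$, the coefficient $a_i^{cl}$ equals $a_i$ plus a function of $a_1,\ldots,a_{i-1}$ and $b$. A feasible point of \eqref{eq:program} therefore has
\[
\E_0m_i=\tfrac12\left(\E_i^+m_i+\E_i^-m_i\right)\geq\tfrac12\left(\E_i^+a_i^{cl}-\E_i^-a_i^{cl}\right)=1/n .
\]
For $i>n$ it has $\E_0m_i\geq0$. Hence $\gamma\geq\sum_i\E_0m_i\geq1$.
\end{proof}

\begin{rem}
If $k\geq\log_2n$, then $\Lambda\leq Ck$ and $\rho\geq c\sqrt{\Lambda/d}$. The choice $l=1$ gives $\rho=\sqrt{N/d}/50$. The proof also applies to the Full hierarchy of \citet{miller_arx}, whose SOS multipliers depend on the noise, because the $\Delta$ used above is linear in $a$.
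\end{rem}

\subsection{Dependence on Spread}

In the second construction, distant plants are inconsistent only because each of them resonates with one part of a long experiment. The resonant frequency varies with the plant, and multipliers of low degree cannot follow it.

\begin{thm}
\label{thm:lower2}
For every $d\geq1$ and $\rho\geq1$ there are data satisfying A1, with $n_a=4$, $n_b=3$ and $T\leq C\rho^2d^8$, such that $\pc_\rho$ has spread at most $C\rho d^4$ and a third-order $K_0$ has $\gamma(K_0;\rho)\leq1/2$. For these data, $\gamma_d(K)\geq2$ for every compensator $K$.
\end{thm}
\begin{proof}
\textit{Data:} Put $D=\lambda+\lambda^{-1}$, and consider the line of plants $\theta_\tau$ given by
\begin{align*}
A_\tau&=\lambda^2(D^2+\tau D+0.01)=1+\tau\lambda+2.01\lambda^2+\tau\lambda^3+\lambda^4,\\
B_\tau&=\lambda^2(D+\tau)=\lambda+\tau\lambda^2+\lambda^3 .
\end{align*}
These satisfy $A_\tau B_0-B_\tau A_0=-0.01\tau\lambda^4$. Let $\alpha=c_*/d^4$, where the absolute constant $c_*\leq1$ is fixed at the end of the proof. Set
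\[
l=\lceil2\cdot10^5\rho/\alpha\rceil,\qquad T=l^2+6,\qquad\epsilon_y=1,\qquad\epsilon_u=1/l .
\]
Split $4..(T-3)$ into consecutive blocks $I_1,\ldots,I_l$ of length $l$, and let $\omega_j=1+j/l$. Define
\[
\xi_{t-4}=\alpha\cos(\omega_jt)\quad\forall t\in I_j,\qquad\xi_{-4}=\xi_{T-3}=W,
\]
with $\xi=0$ elsewhere and $W$ large. The data $\hat y=B_0\xi$ and $\hat u=A_0\xi$ are a noise-free trajectory of $\theta_0$. A general plant has residual $\beta\xi$ on $1..T$, where $\beta=AB_0-BA_0=\sum_{i=1}^7\beta_i\lambda^i$.

\textit{Exact problem:} We claim that, as $W\to\infty$, the largest distance from a point of $\pc_\rho$ to the segment $\{\theta_\tau:\abs{\tau}\leq0.2\}$ tends to zero. Take any plants in $\pc_\rho$ along a sequence $W\to\infty$, and rescale them so that $\norm{A}_1+\norm{B}_1=1$. Pass to a subsequence on which they and their noise sequences converge. Denote the limits by $(A,B,\Delta y,\Delta u)$.

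The rescaled residuals are bounded by $\rho$. At the six times $1..3$ and $(T-2)..T$, they equal $W$ times the six coefficients $\beta_i$ with $i\neq4$, plus bounded terms. These coefficients therefore vanish in the limit. Because $A_0$ and $B_0$ are coprime, the kernel of the linear map $(A,B)\mapsto\beta$ is spanned by $(A_0,B_0)$. It follows that
\[
(A,B)=c_0(A_0,B_0)+c_1(\lambda^2D,\lambda^2)
\]
for some reals $c_0,c_1$. The remaining equations do not involve $W$, and their limit is
\begin{equation}
\label{eq:limit}
-0.01c_1\xi_{t-4}=(A\Delta y-B\Delta u)_t\qquad\forall t\in4..(T-3).
\end{equation}

Suppose that $\abs{c_1}\geq0.2\abs{c_0}$. The normalization gives $1\leq6.01\abs{c_0}+3\abs{c_1}\leq34\abs{c_1}$. The polynomial $c_0(x^2+0.01)+c_1x$ has a real root with $\abs{x}\leq0.1$. Thus $A(e^{-\ii\omega})=0$ for some $\omega\in[1,2]$. Choose $j$ with $\abs{\omega-\omega_j}\leq1/l$, multiply \eqref{eq:limit} by $e^{-\ii\omega t}$, and sum over $I_j$. Expanding the cosine into exponentials gives
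\[
\abs[\Big]{\sum_{t\in I_j}\cos(\omega_jt)e^{-\ii\omega t}}\geq\frac12\left(l\cos\tfrac12-\frac1{\sin1}\right)\geq\frac l4 .
\]
On the right side of \eqref{eq:limit}, the terms in $\Delta y$ cancel except at eight boundary samples, so they contribute at most $8\rho$. The terms in $\Delta u$ contribute at most $l\cdot\rho/l=\rho$. Hence $0.01\alpha l/(4\cdot34)\leq9\rho$, which contradicts the choice of $l$. Therefore $\abs{c_1}<0.2\abs{c_0}$, and the original plants converge to $\theta_{c_1/c_0}$. This proves the claim.

Let $K_0$ have $X=1+101\lambda^2$ and $Y=-103.01\lambda-101\lambda^3$. Direct multiplication gives
\[
A_\tau X+B_\tau Y=1+\tau(\lambda-1.01\lambda^3).
\]
Its performance on the segment is at most $0.402$, so $\gamma(K_0;\rho)\leq1/2$ for large $W$. Proposition \ref{prop:spread}(i) then bounds the spread by $Cl\leq C\rho d^4$.

\textit{Complex solutions:} Let $h=1/(4d^2)$ and $\Gamma=[3,5]+\ii h$. We first show that
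\begin{equation}
\label{eq:inverse}
\norm{A_\tau^{-1}}_1\leq Cd^2\qquad\forall\tau\in\Gamma,
\end{equation}
where the inverse is taken in complex $\ell_1$. Factor $A_\tau=\lambda^2(D-x_1)(D-x_2)$ with $\abs{x_1}\leq\abs{x_2}$. From $x_1x_2=0.01$ and $x_1+x_2=-\tau$, we get $2.9\leq\abs{x_2}\leq6$ and $1/600\leq\abs{x_1}\leq0.1$. The Neumann series gives $\norm{(D-x_2)^{-1}}_1\leq2$.

Taking imaginary parts in $\tau=-x_1-0.01/x_1$ shows that $\abs{\im x_1}\geq ch$. Write $x_1=\zeta+1/\zeta$ with $\abs{\zeta}<1$. Then $\abs{\zeta}\geq1/2$, and
\[
\abs{\im x_1}\leq1/\abs{\zeta}-\abs{\zeta}\leq3(1-\abs{\zeta}),\qquad\abs{\zeta-1/\zeta}^2=\abs{x_1^2-4}\geq1 .
\]
The inverse $(D-x_1)^{-1}=(\zeta-1/\zeta)^{-1}\sum_{j\in\Z}\zeta^{\abs{j}}\lambda^j$ thus has norm at most $C/h$. This proves \eqref{eq:inverse}.

Let $\tilde\xi_t=\xi_{t-4}$ on $1..T$ and $\tilde\xi_t=0$ elsewhere. This sequence omits both entries $W$, so $\norm{\tilde\xi}_\infty\leq\alpha$. For $\tau\in\Gamma$, set $\Delta u=0$ and $\Delta y=-0.01\tau A_\tau^{-1}\tilde\xi$. The resulting $\Delta(\tau)$ is continuous in $\tau$. It satisfies $\theta_\tau(\hat w-\Delta(\tau))=0$ on $1..T$ and $\norm{\Delta(\tau)}_\infty\leq C\alpha d^2$.

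\textit{Relaxation:} Let $\E$ be expectation for $\tau$ uniform on $[3,5]$. Markov's inequality states that $\max\abs{f'}\leq4d^2\max\abs{f}$ on a segment of length two when $\deg f\leq2d$ \citep{borwein}. It has two consequences. By Taylor's formula, the maxima of $\abs{f}$ on $[3,5]$ and on $\Gamma$ are within a factor $e$ of each other. Also, if $f\geq0$ on $[3,5]$, then $f$ is at least half its maximum on an interval of length $1/(8d^2)$, so $\max_{[3,5]}f\leq32d^2\,\E f$.

By the first consequence and the Hahn--Banach and Riesz theorems, there is a complex measure $\nu$ on $\Gamma$, of total variation at most $e$, with $\int f\,d\nu=\E f$ whenever $\deg f\leq2d$. Each multiplier $\psi=\psi_s^\pm$, restricted to the line $\theta_\tau$, then satisfies
\[
\abs[\Big]{\int\psi\,\Delta_s(\tau)\,d\nu}\leq e^2\cdot32d^2\,\E\psi\cdot C\alpha d^2\leq\E\psi
\]
once $c_*$ is small enough. The polynomial identity \eqref{eq:psatz} holds at the complex points $(\theta_\tau,\Delta(\tau))$. Integrating it against $\nu$ and taking real parts gives $\E q(\theta_\tau)\geq0$ for all $q\in\cc_d$.

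A feasible point of \eqref{eq:program} has $\gamma\pm a_1^{cl}\in\cc_d$. On the line, $a_1^{cl}=\tau+X_1$, where $X_1$ is the coefficient of $\lambda$ in $X$. Applying $\E$ gives $\gamma\geq4+X_1$. Evaluating at the noise-free plant $\theta_0$ gives $\gamma\geq-X_1$. Hence $\gamma\geq2$.
\end{proof}

\begin{rem}
Here $\Lambda\leq8$, so the case $d=1$ shows that the linear dependence on $g$ in \eqref{eq:implication} is sharp. The case $\rho=1$ shows that a degree of at least $cT^{1/8}$ can be needed at fixed plant order. The Alternatives program has size linear in $T$ at each fixed degree, but without a conditioning assumption no fixed degree suffices.
\end{rem}

\section{Extensions}
\label{sec:ext}

\subsection{Multivariable Models and State Feedback}

Let $\theta$ be an $n_y\times n_w$ polynomial matrix that depends affinely and injectively on $p\in\R^N$. Let $\hat w$ have $n_w\geq2$ channels, with $M$ samples entering the equations on $1..T$. Define $\pc_\rho$ and $\cc_d$ as before. For a polynomial matrix $K$, measure performance by $\norm{\theta K-I}_1$, and impose \eqref{eq:program} on each row of $\theta K-I$.

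A set of such plants has spread at most $g$ if some $J\in\ell_1^{n_w\times n_y}$ meets two conditions. First, $\norm{J(\theta-\theta')}_1\leq g$ on the set. Second, each member $\theta$ admits $U\in\ell_1^{n_w\times n_w}$ with $\norm{U}_1\leq1$ and $\theta UJ=I$. Definition \ref{def:spread} is the case $U=(\theta J)^{-1}I$.

\begin{prop}
\label{prop:mimo}
With this definition of spread and $\Lambda=\min\{N+1,2e\ln(n_wM)\}$, Theorem \ref{thm:main} holds under A1 and A2.
\end{prop}
\begin{proof}
Lemma \ref{lem:dual} and \eqref{eq:key} hold for each row. Equation \eqref{eq:inject} becomes $\delta=\theta U(J\delta)$. The factor $2M$ in \eqref{eq:f} and in the hypothesis of \eqref{eq:gauss} becomes $n_wM$. In Lemma \ref{lem:path}, fix $\tau_0\in\Omega$ and the matrix $U$ of $\theta_{\tau_0}$. Near $\tau_0$, replace $(\theta_\tau J)^{-1}J$ in \eqref{eq:noise} by $UJ(\theta_\tau UJ)^{-1}$. This is a continuous right inverse of $\theta_\tau$ that equals $UJ$ at $\tau_0$, so the bounds on $\Delta(\tau_0)$ are unchanged. The proofs of Lemma \ref{lem:self} and Theorem \ref{thm:main} then apply, with the estimates involving $K$ carried out one row at a time.
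\end{proof}

State feedback $u=Fx$ for $x_{t+1}=Ax_t+Bu_t$ is a special case. Take $\theta=[\epsilon_x(I-\lambda A),\,-\epsilon_u\lambda B]$ and $K=[I/\epsilon_x;\,F/\epsilon_u]$. Then $\norm{\theta K-I}_1$ is the induced $L_\infty$ norm of $A+BF$, which is the superstability measure for the EIV setting of \citet{miller_state}.

\subsection{Process Noise}

Process noise bounded by $\epsilon_w>0$ is a third channel whose recorded value is zero, with $\theta=[\epsilon_yA,\,-\epsilon_uB,\,\epsilon_w]$. Proposition \ref{prop:mimo} covers this model. The choice $J=[0;0;1/\epsilon_w]$ and $U=I$ bounds the spread of $\pc_\rho$ by
\[
\sup_{\theta,\theta'\in\pc_\rho}\left(\epsilon_y\norm{A-A'}_1+\epsilon_u\norm{B-B'}_1\right)/\epsilon_w ,
\]
with no coprimeness requirement.

\section{Conclusion}
\label{sec:conclusion}

Under a bound on the spread of an enlarged consistency set, the first level of the Alternatives hierarchy solves EIV superstabilization up to an explicit increase in the noise bounds and a factor of at most two in performance. The same certificates achieve ordinary stabilization, with a loss that vanishes at high signal-to-noise ratio for plants that are coprime on the unit circle. For superstabilization without a tight prior, no fixed degree removes either the factor $\sqrt\Lambda$ or the factor $g$.

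Three questions remain open. The lower bounds treat the two factors separately and do not show that their product is needed. They concern these hierarchies and do not rule out other polynomial-time methods. Finally, a bound on the controller order in Theorem \ref{thm:stable} would turn it into a running-time guarantee.

\end{document}
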